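# STAIRCASE PENALTY FUNCTIONS AND SHORT SOLUTION PATHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The path of minimizers of the usual exact penalty function can have exponentially many pieces, even for a linear program. We give each constraint its own piecewise linear penalty function, with kinks on the feasible side, drawn at random without looking at the data.

Consider a smooth convex program with $n$ variables and $m$ inequalities which is strictly feasible, has a nonempty bounded solution set and satisfies a rank condition. Between two values $\mu_0>\mu_1$ of the parameter, the new path has on average at most $1+5m\sqrt n\,\ln(\mu_0/\mu_1)$ pieces. The mean objective error at $\mu$ is at most $4m\mu$. No condition number appears.

For an integer-data linear program with a nondegenerate solution, finitely many kinks give, with probability at least $1/2$, an exact penalty function whose path has polynomially many pieces. Every solvable linear program with integer data of size $L$ is solved, in exact real arithmetic, by one run of the parametric simplex method on a staircase penalty function, followed by a rounding. The expected number of pivots is $O((m+n)\sqrt n\,L)$.

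**Key Words:** Exact penalty functions, Lagrange multipliers, path following, parametric simplex method, linear complementarity.

## I. Introduction

Lasserre [1], extending a result of Bertsekas [2], relates the exactness of a penalty function to a comparison between the slope at zero of each penalty term and the corresponding Lagrange multiplier. This leaves much freedom in the choice of the terms. He observes that the choice affects the number of iterations, and he asks for a way of adjusting the coefficients separately. Here we study how much a separate penalty function for each constraint can save. We measure the work by the number of pieces of the path of minimizers, that is, by the number of changes of the working set.

Exact penalty functions were applied to linear programs by Conn [3]. Their paths are followed by Zhou and Lange [4], and updates of vectors of coefficients are studied by Dolgopolik [5]. Parametric paths of this kind can have exponentially many pieces, for linear programs [6] and for quadratic programs [7], [8]. The known polynomial bounds for one such path assume a random matrix [9], or depend polynomially on condition numbers or on scaling and tolerances [10], [11].

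The closest earlier result is the randomized polynomial simplex algorithm of Kelner and Spielman [12]. It reduces a linear program to a test of boundedness, perturbs the right-hand sides, and repeatedly rescales and restarts. The method below follows a single path without rescaling, and its analysis also covers nonlinear convex programs. We know of no earlier bound of this kind for a single path of pivots.

In section II we define the penalty functions, which are random piecewise linear versions of the logarithmic barrier [13], and we bound the number of pieces (Theorem 1). For nondegenerate linear programs we obtain a finite and exact version (Theorem 2). We also show that convex penalties of the class of [1], with positive slopes at zero and chosen before the data, cannot give such a bound (Theorem 3). Section III treats strictly feasible monotone linear complementarity problems. Section IV gives an algorithm with an explicit starting point, and an example.

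The proof uses the weighted centers of interior point theory [14] as coordinates, and counts the breakpoints by a formula of Kac–Rice type. The sums of minors which occur are those of determinantal point processes. A link between these processes and optimal bases of random linear programs was used, for sampling, in [15].

Our pivots take place on a subdivision of the feasible set. The results therefore say nothing about pivot rules on the original polyhedron. The bounds are not strongly polynomial, and we do not claim to be faster than interior point methods.

## II. Staircase Penalty Functions and Their Paths

We consider the problem

$$(P)\qquad \min f(x)\quad\text{subject to}\quad h_i(x)\le 0,\quad i=1,\dots,m,$$

where $f$ and the $h_i$ are convex and twice continuously differentiable on $R^n$.

### II.1. Notations and Definitions

We write $s_i=-h_i(x)$ for the slacks, $J$ for the Jacobian matrix of $h$, and $H=\nabla^2f+\sum\lambda_i\nabla^2h_i$. The optimal value is $f^*$. The usual exact penalty function is

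$$p(x,c)=f(x)+\sum_i c_i\,(h_i(x))_+ .$$

We assume:

(i) some point satisfies all the constraints strictly, and the set of solutions is nonempty and bounded;

(ii) $H+J^TJ$ is positive definite whenever $s>0$ and $\lambda>0$.

If $f$ is quadratic or linear and the constraints are affine, (ii) follows from (i). Indeed, a nonzero vector in the kernel would give a line of solutions.

Let $\alpha_i,\beta_i$, $i=1,\dots,m$, be independent random variables. Each $\alpha_i$ is uniform on $[0,1)$, and each $\beta_i$ has the density $\rho(\beta)=e^{-2|\beta|}$. For $k\in\mathbb Z$ put

$$\theta_{ik}=e^{\alpha_i+k},\qquad \sigma_{ik}=e^{\beta_i-\alpha_i-k}.$$

Let $p_i$ be continuous on $(-\infty,0)$, with slope $\sigma_{ik}$ on $[-\theta_{i,k+1},-\theta_{ik}]$, and equal to $+\infty$ on $[0,\infty)$. It is convex and increasing. It gains the same amount on each of these intervals, so that $p_i(-s)=-(e-1)e^{\beta_i}\ln s+O(1)$. The *staircase penalty function* is

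$$F(x,\mu)=f(x)+\mu\sum_i p_i(h_i(x)),\qquad \mu>0 .$$

The *staircase* $\Gamma_i=\{(s,\ell)\mid \ell\in\partial p_i(-s)\}$ consists of the segments

$$[\theta_{ik},\theta_{i,k+1}]\times\{\sigma_{ik}\}\ \text{ (horizontal)},\qquad \{\theta_{ik}\}\times[\sigma_{ik},\sigma_{i,k-1}]\ \text{ (vertical)} .$$

Their endpoints are its *corners*. On $\Gamma_i$ we have $e^{\beta_i}\le s\ell\le e^{\beta_i+1}$.

A point $x$ minimizes $F(\cdot,\mu)$ if and only if, for some $\lambda$,

$$\nabla f(x)+J^T\lambda=0,\qquad (s_i,\lambda_i/\mu)\in\Gamma_i\quad\text{for all } i. \tag{1}$$

Such an $x$ is feasible and minimizes the Lagrangian. Hence

$$0\le f(x)-f^*\le\sum_i\lambda_is_i\le\mu\Theta,\qquad \Theta=\sum_ie^{\beta_i+1}. \tag{2}$$

Since $E\,e^{\pm\beta_i}=4/3$, we have $E\,\Theta=(4e/3)m<4m$.

Fix numbers $\mu_0>\mu_1>0$, not depending on the random variables.

- The *path* is the set of solutions $(x,\lambda,\mu)$ of (1) with $\mu_1\le\mu\le\mu_0$.
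- A *breakpoint* is a point of the path at which some $(s_i,\lambda_i/\mu)$ is a corner.
- A *piece* is a nonempty part of the path obtained by prescribing one closed segment of each staircase. Its *working set* is the set of indices whose segment is vertical.

On a piece, the slacks in the working set are fixed, and so are the ratios $\lambda_i/\mu$ outside it.

### II.2. Theorem 1 (Number of pieces)

*Assume (i) and (ii), and put $T=\ln(\mu_0/\mu_1)$.*

*(a) The expected number of breakpoints is at most $5m\sqrt n\,T$. Almost surely, the number of pieces is at most one more than the number of breakpoints.*

*(b) If $f$ is quadratic or linear and the constraints are affine, the path is almost surely a polygonal arc from $\mu_0$ to $\mu_1$. Its segments are the pieces. The linear systems defining two consecutive segments differ in one equation.*

*(c) For a linear program, two kinds of segments alternate. On the first kind, $x$ is fixed by $n$ independent equations $s_i=\theta_{ik}$. On the second kind, which we call a pivot, $\lambda$ and $\mu$ are fixed and $x$ moves along a line given by $n-1$ such equations. The expected number of pivots is at most $\frac52m\sqrt n\,T$.*

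In case (c), following the path is the parametric simplex method of Gass and Saaty [16], applied to a separable piecewise linear objective as in [17].

We need two lemmas. The first provides coordinates which do not depend on the staircases.

**Lemma 1.** *For each $\omega\in R^m$ there is exactly one pair $(x,\lambda)$ such that $s>0$, $\nabla f(x)+J^T\lambda=0$ and $\lambda_is_i=e^{\omega_i}$ for all $i$. It is a $C^1$ function of $\omega$. The map $u(\omega)=(\ln s_i)_i$ has the derivative*

$$u'(\omega)=D^{-1}\Pi D,\qquad D=\operatorname{diag}(e^{\omega_i/2}), \tag{3}$$

*where $\Pi=\Pi(\omega)$ is symmetric, has eigenvalues in $[0,1]$, and has trace at most $n$.*

*Proof.* The equations say that $x$ minimizes $f-\sum e^{\omega_i}\ln s_i$. By (i) and convexity, $f$ grows at least linearly at infinity on the feasible set. The concave functions $s_i$ grow at most linearly. The level sets of the barrier function are therefore compact, and a minimizer exists.

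Let $S=\operatorname{diag}(s)$, $\Lambda=\operatorname{diag}(\lambda)$ and $\tilde J=(\Lambda S^{-1})^{1/2}J$. The Hessian of the barrier function is $H+\tilde J^T\tilde J$, which is positive definite by (ii). This gives uniqueness and, by the implicit function theorem, differentiability. Differentiating the equations gives

$$H\,dx+J^T\Lambda(d\omega-du)=0,\qquad du=-S^{-1}J\,dx .$$

Hence (3) holds with $\Pi=\tilde J(H+\tilde J^T\tilde J)^{-1}\tilde J^T$. This matrix has rank at most $n$, and its eigenvalues lie in $[0,1]$ because $H$ is positive semidefinite. Q.E.D.

The second lemma is the reason why no condition number appears. Its nonsymmetric case will be used in section III.

**Lemma 2.** *Let $\Pi$ be an $m\times m$ matrix with $\langle\Pi\xi,\xi\rangle\ge|\Pi\xi|^2$ for all $\xi$, and let $z\in R^m$. For an index $i$ and a set $B\subset\{1,\dots,m\}\setminus\{i\}$, let $\Delta_{iB}$ be the determinant of the linear map of $R^{m+1}$*

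$$(\xi,\tau)\mapsto\big((\eta_j)_{j\in B\cup\{i\}},\ (\xi_j-\eta_j)_{j\notin B}\big),\qquad \eta=\Pi(\xi-\tau z).$$

*Then $\sum_B|\Delta_{iB}|\le|z|$. If $\Pi$ is symmetric, then $\sum_B|\Delta_{iB}|\le\sqrt{\Pi_{ii}}\,|z|$.*

*Proof.* The hypothesis gives $\|\Pi\|\le1$. Replacing $\Pi$ by $(1-\varepsilon)\Pi$ and passing to the limit, we may suppose that $I-\Pi$ is invertible. Put $N=\Pi(I-\Pi)^{-1}$. Then $N$ is *monotone*, which means that $\langle N\zeta,\zeta\rangle\ge0$ for all $\zeta$. Also $\Pi=N(I+N)^{-1}$.

With $\zeta=\xi-\eta$ we have $\eta=N(\zeta-\tau z)$ and $\xi=(I+N)\zeta-\tau Nz$. Consider the monotone matrix

$$\hat N=\begin{pmatrix}N&Nz\\ z^TN&z^TNz\end{pmatrix},$$

and give the index $0$ to its last row and column. Changing to the variables $(\zeta,\tau)$ shows that

$$|\Delta_{iB}|=|M_B|/\det(I+N),$$

where $M_B$ is the minor of $\hat N$ with rows $B\cup\{i\}$ and columns $B\cup\{0\}$.

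Let $d(C)\ge0$ be the principal minor of $\hat N$ on the set $C$, with $d(\emptyset)=1$. We abbreviate $B\cup\{i\}$ to $Bi$, and so on. We claim that

$$|M_B|\le\sqrt{d(Bi)\,d(B0)}+\sqrt{d(B)\,d(Bi0)}, \tag{4}$$

and that the last term can be omitted in the symmetric case.

To prove this, we may add $\varepsilon I$ to $\hat N$ and suppose $d(B)>0$. The Schur complement of the block $B$, restricted to the indices $i,0$, is a monotone matrix $\begin{pmatrix}a&b\\ b'&a'\end{pmatrix}$. Thus $|b+b'|\le2\sqrt{aa'}$. The numbers $|M_B|$, $d(Bi)$, $d(B0)$, $d(Bi0)$ are $d(B)$ times $|b|$, $a$, $a'$, $aa'-bb'$ respectively. If $b=b'$, then $|b|\le\sqrt{aa'}$. In general,

$$\big(|b|-\sqrt{aa'}\big)^2\le b^2-b(b+b')+aa'=aa'-bb' .$$

This proves the claim.

Now let $C$ range over the subsets of $\{1,\dots,m\}$. Expansion in principal minors gives

$$\sum_Cd(C)=\det(I+N),\qquad \sum_{C\ni i}d(C)=\det(I+N)\,\Pi_{ii},$$

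$$\sum_Cd(C0)=\det\begin{pmatrix}I+N&Nz\\ z^TN&z^TNz\end{pmatrix}=\det(I+N)\,\langle\Pi z,z\rangle .$$

Sum (4) over $B$ and apply the Cauchy–Schwarz inequality. In the symmetric case we obtain $\sum_B|\Delta_{iB}|\le(\Pi_{ii}\langle\Pi z,z\rangle)^{1/2}$. In the general case, the sets $B$ and $Bi$ together run once through all the sets $C$, and we obtain $\langle\Pi z,z\rangle^{1/2}$. Finally $\langle\Pi z,z\rangle\le|z|^2$. Q.E.D.

*Proof of Theorem 1.*

*1. Coordinates.* Put $t=-\ln\mu$ and $w_j=\ln(\lambda_js_j/\mu)$. By Lemma 1, $(w,t)\in R^{m+1}$ parametrizes all triples $(x,\lambda,\mu)$ with $s,\lambda,\mu>0$ and $\nabla f+J^T\lambda=0$. With $\mathbf 1=(1,\dots,1)$, define

$$U(w,t)=u(w-t\mathbf 1),\qquad V(w,t)=w-U(w,t).$$

Thus $U_j=\ln s_j$ and $V_j=\ln(\lambda_j/\mu)$. These functions are not random. The pair $(s_j,\lambda_j/\mu)$ is

- on a vertical segment if and only if $U_j\in\alpha_j+\mathbb Z$ and $\beta_j\le w_j\le\beta_j+1$;
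- on a horizontal segment if and only if $V_j\in\beta_j-\alpha_j+\mathbb Z$ and $\beta_j\le w_j\le\beta_j+1$;
- a corner if and only if $U_j\in\alpha_j+\mathbb Z$ and $w_j\in\{\beta_j,\beta_j+1\}$.

*2. The expected number of breakpoints of one type.* Fix $i$ and a set $B$ not containing $i$. Let $X_{iB}$ be the number of points of the path at which the index $i$ is at a corner, the indices of $B$ are on vertical segments, and the others are on horizontal segments. Every breakpoint is counted by some $X_{iB}$.

Define $\Phi:R^{m+1}\to R^{m+1}$ and $\gamma\in[0,1)^m$ as follows. For $j\in B\cup\{i\}$, let $\Phi_j=U_j$ and $\gamma_j=\alpha_j$. For the other $j\le m$, let $\Phi_j=V_j$ and $\gamma_j=(\beta_j-\alpha_j)\bmod1$. Let $\Phi_{m+1}=w_i$. The vector $\gamma$ is uniform on $[0,1)^m$ and independent of $\beta$.

Let $Y$ be the set of $(w,t)$ with $-\ln\mu_0\le t\le-\ln\mu_1$ and $\beta_j\le w_j\le\beta_j+1$ for all $j\ne i$. Then $X_{iB}$ is the number of points of $Y$ whose image under $\Phi$ lies in

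$$(\gamma+\mathbb Z^m)\times\{\beta_i,\beta_i+1\}.$$

We use the area formula [18, 3.2.5]: for a $C^1$ map $\Phi$ of $R^{m+1}$ into itself and a measurable function $\chi\ge0$,

$$\int\sum_{y\in\Phi^{-1}(\zeta)}\chi(y)\,d\zeta=\int\chi\,|\det\Phi'|\,dy .$$

Put

$$\kappa(a)=\rho(a)+\rho(a-1),\qquad \nu(a)=\int_{a-1}^a\rho .$$

By the area formula, the mean of $X_{iB}$ over $\gamma$ and $\beta_i$ is $\int_Y\kappa(w_i)|\det\Phi'|$. Averaging over the other $\beta_j$ gives

$$E\,X_{iB}=\int_{-\ln\mu_0}^{-\ln\mu_1}\!\int_{R^m}\kappa(w_i)\prod_{j\ne i}\nu(w_j)\,|\det\Phi'|\;dw\,dt . \tag{5}$$

*3. Summation over the types.* In $\Phi'$, subtract the row $dU_i$ from the row $dw_i$. The rows are now $dU_j$ for $j\in B\cup\{i\}$ and $dV_j$ for $j\notin B$.

Put $z_j=e^{w_j/2}$ and $\xi_j=z_j\,dw_j$. A scalar factor in $D$ cancels in (3). Hence, with $\eta=\Pi(\xi-z\,dt)$, we have $z_j\,dU_j=\eta_j$ and $z_j\,dV_j=\xi_j-\eta_j$. Each index occurs in one row, except $i$, which occurs in two. Therefore

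$$|\det\Phi'|=|\Delta_{iB}|/z_i .$$

Lemma 2, the Cauchy–Schwarz inequality and $\sum\Pi_{ii}\le n$ give

$$\sum_i\sum_B|\det\Phi'|\le|z|\sum_i\frac{\sqrt{\Pi_{ii}}}{z_i}\le\sqrt n\,\Big(\sum_je^{w_j}\Big)^{1/2}\Big(\sum_je^{-w_j}\Big)^{1/2}. \tag{6}$$

We have $\rho(a\pm r)\ge e^{-2r}\rho(a)$ for $r\ge0$. Integrating over the two halves of $[a-1,a]$ gives $\kappa\le\frac{2e}{e-1}\,\nu$. Moreover, $\nu$ is the density of the sum of $\beta_1$ and an independent uniform variable on $[0,1]$. Thus

$$\int e^a\nu(a)\,da=\tfrac43(e-1),\qquad\int e^{-a}\nu(a)\,da=\tfrac43\,\frac{e-1}{e}.$$

Insert (6) in (5), and apply the Cauchy–Schwarz inequality for the probability density $\prod\nu(w_j)$. We obtain

$$\sum_{i,B}E\,X_{iB}\le T\cdot\frac{2e}{e-1}\cdot\sqrt n\cdot\frac{4(e-1)}{3\sqrt e}\,m=\frac{8\sqrt e}{3}\,m\sqrt n\,T<5m\sqrt n\,T .$$

*4. General position.* Suppose that two indices $i,i'$ are at corners at one point of the path. Then, for some choice of $B$, an integer translate of $(\gamma,\beta_i,\beta_{i'})$ lies in the image of the $C^1$ map $(\Phi,w_{i'}):R^{m+1}\to R^{m+2}$. This image has measure zero, so the event has probability zero. The same argument with $t$ fixed shows that almost surely no breakpoint has $\mu=\mu_0$ or $\mu=\mu_1$. We exclude these events from now on.

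*5. Pieces.* In the coordinates $(w,t)$ the path is a closed subset of a box. It is therefore compact and has finitely many pieces.

For each $\mu$, the function $F(\cdot,\mu)$ has a minimizer, by the growth argument of Lemma 1. The solutions of (1) for this $\mu$ are the saddle points of the convex–concave function

$$f(x)+\sum_i\big[\lambda_ih_i(x)-\mu p_i^*(\lambda_i/\mu)\big],$$

where $p_i^*$ is the conjugate of $p_i$. They form a convex set. A compact set with nonempty connected sections over an interval is connected, so the path is connected.

The pieces are closed. Two of them can meet only at a breakpoint, and each breakpoint belongs to exactly two pieces. The graph with the pieces as nodes and the breakpoints as edges is therefore connected. This completes the proof of (a).

*6. Proof of (b).* A piece is now a compact polyhedron. It is defined by $n+m$ linear equations in the $n+m+1$ unknowns $(x,\lambda,\mu)$, and by linear inequalities. A tight inequality means a corner, or $\mu\in\{\mu_0,\mu_1\}$. By part 4, at most one inequality is tight at any point.

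Since the piece has a vertex, the equations define a line. The piece is not a single point, for that would require two tight inequalities. It is thus a segment, with one tight inequality at each end and none in between.

Each breakpoint is an end of exactly two segments. Each point with $\mu\in\{\mu_0,\mu_1\}$ is an end of exactly one. Being connected, the path is an arc from $\mu_0$ to $\mu_1$. At a breakpoint only the equation of the index at the corner changes.

*7. Proof of (c).* For a linear program the equations of a piece separate into equations for $x$ and equations for $(\lambda,\mu)$. One of the two systems defines a line and the other a point. Let $W$ be the working set.

If $x$ is fixed, the rows of $W$ have rank $n$. The solutions of the second system then have dimension $|W|+1-n$, so $|W|=n$.

If $(\lambda,\mu)$ is fixed, the rows of $W$ are independent and have rank $n-1$, so $|W|=n-1$.

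Since $|W|$ changes by one at each breakpoint, the two cases alternate. Each pivot has two breakpoints as its ends, and it shares them with no other pivot. Q.E.D.

### II.3. Theorem 2 (Exactness)

Let $f(x)=\langle g,x\rangle$ and $h(x)=Ax-b$, with integer data. We say that the program has *size $L$*, where $L\ge2$, if $m$, $n$ and the absolute values of all minors of $\begin{pmatrix}A&b\\ g^T&0\end{pmatrix}$ are at most $e^L$. A solution $x^*$ is *nondegenerate* if exactly $n$ constraints are active there, with independent rows and positive multipliers $\lambda_i^*$.

We keep finitely many kinks. Put

$$q_i(a)=\sum_{k=-K}^{K-1}(\sigma_{i,k-1}-\sigma_{ik})(a+\theta_{ik})_++\sigma_{i,K-1}(a+\theta_{iK})_+,$$

$$F_K(x,\mu)=p(x,c)+\mu\sum_iq_i(h_i(x)).$$

The slopes of $q_i$ and $p_i$ agree on $(-\theta_{iK},-\theta_{i,-K})$. The function $F_K$ is finite everywhere. It is a penalty function of the usual form, with a vector of coefficients, for the constraints and for tightened copies of them. Its path and its pieces are defined as before, using the subdifferential of $a\mapsto c_ia_++\mu q_i(a)$.

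*Suppose that the linear program has size $L$ and a nondegenerate solution $x^*$, and that $c_i>\lambda_i^*$ for all $i$. Let $\mu_0\ge1$ and $K=\lceil20L+\ln\mu_0\rceil$. With probability at least $1/2$, both of the following hold:*

*(a) the path of $F_K$ for $0<\mu\le\mu_0$ has at most $25m\sqrt n\,K$ pieces;*

*(b) $x^*$ is the only minimizer of $F_K(\cdot,\mu)$ for $0\le\mu\le e^{-2K}$.*

*Proof.* Nondegeneracy implies (i) and (ii). Let $i$ run over the active indices and $j$ over the others. Write the rows of $A$ as $a_j=\sum_it_{ji}a_i$. By Cramer's rule, $|t_{ji}|\le e^L$, and the numbers $\lambda_i^*$ and $s_j^*$ lie in $[e^{-L},e^L]$. Put $\mu_1=e^{-10L}$ and consider three conditions.

1. All the $\beta$'s lie in $[-L,L]$. This fails with probability at most $me^{-2L}<0.14$.
2. No $\theta_{jk}$ satisfies $|\theta_{jk}/s_j^*-1|\le e^{-L}/40$. This fails with probability at most $3me^{-L}/40<0.08$.
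3. The path of $F$ on $[\mu_1,\mu_0]$ has at most $4+20m\sqrt n\,K$ pieces. By Theorem 1 and Markov's inequality, this fails with probability at most $1/4$.

All three hold with probability more than $1/2$, and we assume them.

*The range $\mu_1\le\mu\le\mu_0$.* On the path of $F$ we have

$$s_j=s_j^*+\sum_it_{ji}s_i,\qquad\lambda_i=\lambda_i^*-\sum_jt_{ji}\lambda_j,$$

$$\sum_i\lambda_i^*s_i+\sum_j\lambda_js_j^*=\langle\lambda,s\rangle\le\mu\Theta\le\mu e^{3L}.$$

Hence $s_i,\lambda_j\le\mu e^{4L}$, and all slacks and multipliers are at most $\mu_0e^{7L}$. The product of a slack and its multiplier is at least $\mu_1e^{-L}$. Every slack is therefore at least $e^{-18L}/\mu_0$.

Each slack thus lies strictly between the extreme kinks that were kept. The convex functions $F$ and $F_K$ differ by a constant near the minimizers of $F$. So they have the same path in this range.

*The range $\mu\le\mu_1$.* Use the active slacks $s_i$ as coordinates, and let $Q$ be the box $|s_i|\le e^{-6L}$. It contains the minimizers for $\mu_1$. On $Q$ we have $|s_j/s_j^*-1|\le e^{-3L}<e^{-L}/40$. By condition 2, the terms of the inactive constraints are affine near $Q$.

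Replace these terms everywhere by those affine functions. We obtain a convex function $\tilde F\le F_K$, equal to $F_K$ near $Q$. Up to a term independent of $x$,

$$\tilde F=\sum_i\Big[(\lambda_i^*+\mu\eta_i)s_i+\mu q_i(-s_i)+c_i(-s_i)_+\Big].$$

The numbers $\eta_i$ depend only on the data and on the staircases of the inactive constraints. The slope of $q_j$ at $-s_j^*$ is at most $e^{3L}$, so $|\eta_i|\le e^{5L}$.

Let $\bar\sigma_i=\sigma_{i,-K-1}$ be the largest slope of $q_i$. It lies in $[e^{K-L},e^{K+L+1}]$, so it exceeds $\eta_i$. For $s_i<0$ the $i$th term of $\tilde F$ has the slope $\lambda_i^*-c_i+\mu(\eta_i-\bar\sigma_i)<0$. For $\mu>0$, its minimizers are therefore those of

$$(\lambda_i^*/\mu+\eta_i)s_i+q_i(-s_i),\qquad s_i\ge0 .$$

These move monotonically towards $0$ as $\mu$ decreases. At $\mu_1$ the minimizers of $\tilde F$ are those of $F_K$, by convexity. Hence they stay in $Q$, and they remain exactly the minimizers of $F_K$.

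Each $s_i$ crosses at most $2K+2$ intervals between kinks. A crossing takes place when $\lambda_i^*/\mu+\eta_i=\sigma_{ik}$ for some $k$. By independence, two indices almost surely never cross at the same $\mu$. This range therefore adds at most $2n(2K+2)$ pieces. Since $n\le m$ and $K\ge40$, (a) follows.

If $0<\mu\le e^{-2K}$, then $\lambda_i^*/\mu+\eta_i>\bar\sigma_i$, and $s_i=0$ is the only minimizer. The same is true for $\mu=0$, because $0<\lambda_i^*<c_i$. This proves (b). Q.E.D.

### II.4. Theorem 3 (Penalties which vanish on the feasible set)

*Let $r_0,\dots,r_{2d}$ be finite convex functions on $R$ which vanish on $(-\infty,0]$ and have right derivatives $c_i>0$ at $0$. There is a linear program with $d+1$ variables, $2d+1$ constraints and a nondegenerate solution, for which the minimizers of*

$$f(x)+\tau\sum_ir_i(h_i(x)),\qquad\tau>0,$$

*have at least $2^{d-1}$ different sets of active constraints.*

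*Proof.* We use a known sawtooth construction (compare [6], [19]). Let $C$ be the right derivative of $r_0$ at $1/2$, and take $S\ge C/\min_ic_i$. The program is

$$\min\ x_0-\sum_{j=1}^d4^{-j}x_j$$

subject to

$$1-x_0\le0,\qquad S(x_j-2x_{j-1})\le0,\qquad S(x_j+2x_{j-1}-2)\le0,\qquad j=1,\dots,d. \tag{7}$$

The function $r_0$ is attached to the first constraint.

Take $x_0\in(1/2,1)$, not a multiple of $2^{-d}$, and put $x_j=\min(2x_{j-1},2-2x_{j-1})$. Exactly one constraint of each pair is active. Put $\epsilon_j=1$ if it is the first and $\epsilon_j=-1$ otherwise. Then $\epsilon_1=-1$, and the $2^{d-1}$ dyadic intervals for $x_0$ give different sequences $(\epsilon_j)$.

Define

$$\pi_d=4^{-d},\qquad\pi_j=4^{-j}+2\epsilon_{j+1}\pi_{j+1}\quad(1\le j<d),\qquad\pi_0=1+2\pi_1 .$$

By downward induction, $0<\pi_j<2\cdot4^{-j}$ for $j\ge1$. The gradient of the Lagrangian vanishes if we give the multiplier $\pi_0$ to the first constraint and $\pi_j/S$ to the active constraint of the $j$th pair.

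Choose $\ell\in\partial r_0(1-x_0)$, so that $0<\ell\le C$, and put $\tau=\pi_0/\ell\ge1/C$. Then $\pi_0\in\tau\,\partial r_0(1-x_0)$, and $0<\pi_j/S<\tau\min_ic_i$ for $j\ge1$. Hence $x$ minimizes the penalty function for this $\tau$.

Finally, the same multipliers with $\epsilon=(-1,1,\dots,1)$ show that $(1,0,\dots,0)$ is a nondegenerate solution of the program. Q.E.D.

*Note.* Drawing the $r_i$ at random, independently of the data, does not help. One takes $S$ so large that $S\ge C/\min c_i$ holds with probability at least $1/2$.

### II.5. Other Results

The staircases adjust the coefficients separately, upwards and downwards. At a point of the path of $F$, let $c_i(\mu)$ be $e\mu$ times the right derivative of $p_i$ at $h_i(x)$.

**Proposition.** *Assume (i), and assume that $(P)$ has a unique multiplier vector $\lambda^*$. For every draw of the staircases and all small $\mu$, every minimizer of $p(\cdot,c(\mu))$ solves $(P)$. Moreover $\limsup_{\mu\to0}c_i(\mu)\le e^2\lambda_i^*$ for each $i$.*

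*Proof.* Consecutive slopes have the ratio $e$, so $e\lambda_i\le c_i(\mu)\le e^2\lambda_i$. By (2), the dual function at $\lambda$ is at least $f^*-\mu\Theta$. Its upper level sets are compact by strict feasibility. Hence $\lambda\to\lambda^*$ as $\mu\to0$, which gives the upper bound.

Since $\lambda_i>0$, it also follows that $c_i(\mu)>\lambda_i^*$ for all $i$ when $\mu$ is small. For such $c$,

$$p(x,c)\ge f^*+\sum_i(c_i-\lambda_i^*)(h_i(x))_+ ,$$

with equality at the solutions. Thus every minimizer is feasible and optimal, as in [1, Proposition 2]. Q.E.D.

In the limit, no coefficient exceeds its own multiplier by more than a fixed factor. In the convex case this is an update of the kind asked for in [1].

## III. Generalization

### III.1. Definitions

Let $M$ be a monotone $m\times m$ matrix, not necessarily symmetric, and let $q\in R^m$. The linear complementarity problem is to find $\lambda\ge0$ with $s=M\lambda+q\ge0$ and $\langle\lambda,s\rangle=0$. We assume that it is strictly feasible: some $\lambda>0$ has $s>0$.

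The path is now the set of $(\lambda,\mu)$ with $\mu_1\le\mu\le\mu_0$ and $(s_i,\lambda_i/\mu)\in\Gamma_i$ for all $i$. On it we have $\langle\lambda,s\rangle\le\mu\Theta$.

### III.2. Results

**Theorem 4.** *For a strictly feasible monotone linear complementarity problem, the path is almost surely a polygonal arc from $\mu_0$ to $\mu_1$, whose consecutive segments differ in one equation. The expected number of segments is at most $1+5m^{3/2}\ln(\mu_0/\mu_1)$.*

*Proof.* We use the following known result [14]. Under these assumptions, for every $\omega\in R^m$ there is exactly one $\lambda>0$ with $s>0$ and $\lambda_is_i=e^{\omega_i}$ for all $i$.

Put $N=(\Lambda S^{-1})^{1/2}M(\Lambda S^{-1})^{1/2}$, where $S=\operatorname{diag}(s)$ and $\Lambda=\operatorname{diag}(\lambda)$. This matrix is monotone, so $I+N$ is invertible. By the implicit function theorem, $\lambda$ is a smooth function of $\omega$, and (3) holds with $\Pi=N(I+N)^{-1}$. For $\xi=(I+N)\zeta$ we have $\langle\Pi\xi,\xi\rangle-|\Pi\xi|^2=\langle N\zeta,\zeta\rangle\ge0$.

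The first bound of Lemma 2 therefore applies. It gives (6) with $\sqrt m$ in place of $\sqrt n$. Parts 1 to 4 of the proof of Theorem 1 are otherwise unchanged. For parts 5 and 6 we only have to check that the section of the path at each $\mu$ is nonempty and convex.

In the coordinates $U_i-V_i$ and $w_i=U_i+V_i$, the staircase $\Gamma_i$ is the graph of a continuous function $\chi_i:R\to[\beta_i,\beta_i+1]$. For fixed $t$, the map $w\mapsto(\chi_i(U_i-V_i))_i$ sends the cube $\prod[\beta_i,\beta_i+1]$ continuously into itself. By Brouwer's theorem it has a fixed point, which is a point of the path.

For two points of the path with the same $\mu$, the sum $\sum(\lambda_i-\lambda_i')(s_i-s_i')$ is nonnegative because $M$ is monotone. Each term is nonpositive because $\Gamma_i$ is nonincreasing. So each term vanishes, and the two points lie on a common segment of each staircase. Their convex combinations are then on the path. Q.E.D.

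## IV. The Algorithm

A short path is useful only if one of its ends is easy to find. We now provide such an end for a linear or convex quadratic $f$ and affine constraints $h_i(x)=\langle a_i,x\rangle-b_i$. Given $R\ge1$ and $c>0$, consider the exact penalty problem

$$(E)\qquad\min\ f(x)+cy\quad\text{subject to}\quad h_i(x)-y\le0\ \ (i=0,\dots,m),\qquad\pm x_j-R\le0\ \ (j=1,\dots,n),$$

where $h_0=0$. It has $n+1$ variables and $m'=m+2n+1$ constraints, and it always satisfies (i) and (ii). We write $p_j^+$ and $p_j^-$ for the staircase functions of the two bounds on $x_j$, and we put

$$\psi_j(a)=p_j^+(a-R)+p_j^-(-a-R).$$

Let $G\ge1$ be an upper bound for $\|\nabla f(x)\|_\infty+c\max_i\|a_i\|_\infty$ on the box $\|x\|_\infty\le R$. For an accuracy $\varepsilon\in(0,1]$, set

$$\delta=\frac1{400n^2R},\qquad\mu_0=\frac G\delta,\qquad\mu_1=\frac\varepsilon{16m'} .$$

### IV.1. The Algorithm

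**Step 0:** Draw the $m'$ staircases. For each $j$, find a minimizer $x_j^0$ of the function $\psi_j$ of one variable. Draw again unless $\Theta\le16m'$ and $[-\delta,\delta]\subset\partial\psi_j(x_j^0)$ for all $j$.

**Step 1:** Find a minimizer $y^0$ of the function of one variable $cy+\mu_0\sum_{i=0}^mp_i(h_i(x^0)-y)$. Start at $(x^0,y^0)$ with $\mu=\mu_0$.

**Step 2:** Follow the current piece of the path of $(E)$ to its other end. If $\mu=\mu_1$ there, stop.

**Step 3:** One index is at a corner. Replace its segment by the adjacent one, and go to step 2.

For a linear program, a pivot consists of ratio tests and one update of the basis inverse. It costs $O(m'n)$ arithmetic operations.

### IV.2. Convergence

**Theorem 5.** *Let $f$ be linear or convex quadratic, and let the constraints be affine.*

*(a) Step 0 needs at most two draws on average. The algorithm stops almost surely, at a feasible point of $(E)$ whose value is within $\varepsilon$ of the optimum. The expected number of executions of step 3 is at most*

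$$10\,m'\sqrt{n+1}\;\ln\frac{6400\,n^2m'RG}{\varepsilon}.$$

*(b) Let $(P)$ be a linear program with integer data of size $L$ which has a solution, degenerate or not. Take $R=\lceil e^L\rceil$, $c=\lceil e^{2L}\rceil+1$, $G=(1+c)e^L$ and $\varepsilon=e^{-7L}$. The expected number of pivots is $O((m+n)\sqrt n\,L)$. At most $n+1$ further steps, each making a new constraint active, give an exact solution of $(P)$.*

*Proof.* (a) By Markov's inequality, $\Theta>16m'$ has probability less than $1/4$.

A one-sided derivative of $\psi_j$ is a difference $\sigma-\sigma'$ of a slope of $p_j^+$ and a slope of $p_j^-$. Since the slacks of the bounds are less than $2R$, we have $\sigma\ge e^{\beta_j^+}/(2R)$. Modulo $1$, the number $\ln\sigma-\ln\sigma'$ is the same for all such pairs, and it is uniformly distributed.

Put $\eta=1/(10n)$. Except with probability $2\eta+\eta^2/2$, this number is at distance at least $\eta$ from the integers and $e^{\beta_j^+}\ge\eta$. In that case

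$$|\sigma-\sigma'|\ge\sigma(1-e^{-\eta})\ge\frac{\eta^2}{4R}=\delta ,$$

so $\partial\psi_j(x_j^0)$ contains $[-\delta,\delta]$. The sum over $j$ of the exceptional probabilities is less than $1/4$. A draw is therefore accepted with probability at least $1/2$.

The optimality of $y^0$ gives positive numbers $\lambda_i\in\mu_0\,\partial p_i(h_i(x^0)-y^0)$ with $\sum_{i=0}^m\lambda_i=c$. Each component of $\nabla f(x^0)+\sum_{i\ge1}\lambda_ia_i$ has absolute value at most $G=\mu_0\delta$. The $j$th component is therefore cancelled by an element of $\mu_0\,\partial\psi_j(x_j^0)$. Thus $(x^0,y^0)$ satisfies (1) for $(E)$ at $\mu_0$.

By Theorem 1(b), this point is one end of a polygonal arc, and steps 2 and 3 follow the arc to its other end. There the error is at most $\mu_1\Theta\le\varepsilon$, by (2). Conditioning on acceptance at most doubles the expectation in Theorem 1(a). This gives the stated bound.

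(b) We have $\ln(\mu_0/\mu_1)=O(L)$, which gives the number of pivots.

By Cramer's rule, $(P)$ has a solution in the box and a multiplier vector with $\sum\lambda_i^*\le ne^L<c$. Every feasible point of $(E)$ satisfies

$$f(x)+cy\ge f^*+\Big(c-\sum_i\lambda_i^*\Big)y .$$

Hence, at every solution of $(E)$, $y=0$ and $x$ solves $(P)$.

The minors of the constraint matrix of $(E)$ are at most $(n+1)e^L\le e^{3L}$ in absolute value, and all its data are integers. Two different values of the objective at vertices therefore differ by at least $e^{-6L}>\varepsilon$.

From the final point, move within the current face, without increasing the objective, until a new constraint becomes active. This is possible at any point which is not a vertex, because the feasible set contains no line and the objective is bounded below. After at most $n+1$ such moves we reach a vertex. Its value is within $\varepsilon$ of the optimum, so it is optimal. Q.E.D.

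*Note.* The random variables are real numbers and the arithmetic is exact. We have counted pieces and pivots, and we have not studied rounding errors or bit complexity.

### IV.3. An Example

Take the program (7) with $S=1$, and multiply its objective by $4^d$ to make the data integer. By Hadamard's inequality its size is $L=O(d)$.

(a) With the usual exact penalty function and one coefficient, the path meets at least $2^{d-1}$ active sets, by the proof of Theorem 3.

(b) With the exact penalty function of Theorem 2 and $\mu_0=e^{O(d)}$, the path has $O(d^{5/2})$ pieces with probability at least $1/2$. The algorithm of IV.1 solves the same program from its explicit starting point with $O(d^{5/2})$ pivots on average.

The factor $m\ln(\mu_0/\mu_1)$ in Theorem 1 is needed for these penalty functions. For $\min\sum x_i$ subject to $x_i\ge0$, $i=1,\dots,m$, all multipliers equal $1$, and each variable makes one pivot whenever $\mu$ is divided by $e$. We do not know whether the factor $\sqrt n$ can be removed.
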